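# Additive Gaps between the Bar and Non-Preemptive Relaxations of Orthogonal Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two 1D relaxations of $d$-dimensional orthogonal packing, both taken along the same axis: the bar relaxation and non-preemptive cumulative-resource scheduling. Belov, Kartak, Rohling and Scheithauer proved that the time-indexed LP of the latter is equivalent to the bar LP with integer patterns, and hence is dominated by the bar LP with binary patterns. We strengthen this in two directions. Let $\Lambda$ be the common value of the two equivalent LPs, $\lambda$ the largest cross-section of an item, and $\sigma$ the largest item length divided by the container length.

First, the binary bar LP exceeds $\max\{\Lambda,\lambda\}$ by at most $O(\lambda\sigma)$, with a large absolute constant and for any number of items. This order is optimal. Second, an *integer* non-preemptive schedule with peak $\Lambda+O(\lambda\log(2+\Lambda/\lambda))$ exists and can be found in deterministic polynomial time. This extends the logarithmic additive bound for bin packing to jobs with arbitrary demands.

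**Keywords:** packing, relaxation, conservative scales, proper patterns, demand strip packing, integrality gap

## 1 Introduction

An instance of the Orthogonal Packing Problem (OPP) consists of a container with sizes $W_1,\dots,W_d$ and $n$ boxes with sizes $w_i^k\le W_k$, all positive integers. It is feasible if the boxes can be placed in the container by translations, without overlapping. Fix an axis $k_0$ and put

$$B=W_{k_0},\qquad b_i=w_i^{k_0},\qquad L=\prod_{k\ne k_0}W_k,\qquad l_i=\prod_{k\neq k_0}w_i^k. \tag{1}$$

Box $i$ can then be read as a job of duration $b_i$ and resource demand $l_i$, or as an order for $l_i$ pieces of size $b_i$. Throughout, we use the parameters

$$\lambda=\max_i l_i,\qquad \sigma=\max_i b_i/B .$$

### 1.1 Formulations of the relaxations

The *non-preemptive relaxation*, or Contiguous Cutting-Stock Problem (CCSP), asks for a schedule of the jobs in $[0,B)$ that never consumes more than $L$ units of the resource. Its time-indexed model, cf. [BB07, BKRS09], has a variable $z_{is}$ for each job $i$ and each start $s\in\{0,\dots,B-b_i\}$:

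$$\sum_s z_{is}=1\quad\forall i,\qquad\qquad \sum_i l_i\sum_{s:\ s\le t<s+b_i}z_{is}\le L\quad\forall t\in\{0,\dots,B-1\}. \tag{2}$$

Let $L^{\rm CCSP}$ be the least $L$ for which (2) has a binary solution, and $L^{\rm LP}$ the least real $L$ for which it has a solution $z\ge0$.

The *bar relaxation* uses the Gilmore–Gomory model [GG61]. A *pattern* is a vector $a\in\mathbb Z_+^n$ with $\sum_i b_ia_i\le B$. We also regard it as a multiset of items. Let

$$L^{\rm int}=\min\Big\{\sum_a x_a:\ \sum_a a\,x_a=l,\ x\ge 0\Big\}, \tag{3}$$

and let $L^{\rm bin}$ be the same minimum over binary patterns. Replacing "$=l$" by "$\ge l$" changes neither value. If one of these four values exceeds the $L$ of (1), the OPP instance is infeasible.

### 1.2 Known comparisons and bounds

Belov, Kartak, Rohling and Scheithauer [BKRS09, Theorem 2 and Corollary 3] used the arc-flow model [Val02] to prove

$$\Lambda:=L^{\rm LP}=L^{\rm int}\le L^{\rm bin}. \tag{4}$$

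This leaves two questions. How much can binary patterns gain? And how much stronger than the bar LP is CCSP itself?

*Binary patterns.* The feasible dual solutions of the binary bar LP are the conservative scales [FS04, BKRS13]. When all $l_i=1$, this LP is the proper relaxation of cutting stock [NST99]. For $\sigma<1$, the greedy knapsack bound gives $L^{\rm bin}\le\max\{\Lambda,\lambda\}/(1-\sigma)$. The error here is about $\sigma\Lambda$, so it grows with the instance. We know of no published bound in which the error, measured in units of $\lambda$, tends to zero with $\sigma$ uniformly in $\Lambda$.

*Integer schedules.* Computing $L^{\rm CCSP}$ is now called demand strip packing [GGJK21, DJK+23]. For every fixed $\varepsilon>0$, a peak of $(1+\varepsilon)L^{\rm CCSP}+\lambda$ can be reached in polynomial time [DJK+23]. The best purely additive guarantee known to us is inherited from LP rounding for strip packing [KR00, Svi12]. It has order $\sqrt{\lambda\Lambda\log(\Lambda/\lambda)}$ for large $\Lambda/\lambda$.

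*Unit demands.* When all $l_i=1$, CCSP is bin packing, because an interval schedule with peak $L$ splits into $L$ rows. In this case Hoberg and Rothvoss [HR17] proved a gap of $O(\log\Lambda)$. The gap is unbounded [Ope26], and Ripatti [Rip26] constructed instances with $L^{\rm bin}=\Lambda$ and gap $\Omega(\sqrt{\log\Lambda/\log\log\Lambda})$.

### 1.3 Our contributions

Section 2 shows how to remove repeated items from a weighted family of patterns at a cost that does not depend on its total weight. Section 3 uses this to make (4) two-sided:

$$\max\{\Lambda,\lambda\}\le L^{\rm bin}\le\max\{\Lambda,\lambda\}+C\lambda\sigma .$$

An example shows that the order $\lambda\sigma$ cannot be improved. Our constant $C$ is large, so the result is an asymptotic one, of interest for short items. Section 4 passes from the LP relaxation of (2) to integer solutions and proves, by a deterministic polynomial-time algorithm, that

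$$L^{\rm CCSP}\le\Lambda+\lambda\big(32\log_2(1+\Lambda/\lambda)+83\big).$$

## 2 Removing Repeated Items from Patterns

### 2.1 Plans and their surplus

In this section a *list* consists of items $1,\dots,N$ with real sizes and values such that

$$b_1\ge\dots\ge b_N>0,\qquad v_1\ge\dots\ge v_N\ge0,\qquad v_i\le b_i .$$

An item is *full* if $v_i=b_i$. For a multiset $P$ of items, $b(P)$ and $v(P)$ denote its size and value, and $P_i$ denotes the number of copies of $i$. The binary knapsack function is

$$f(c)=\max\{v(S):\ S\subseteq\{1,\dots,N\},\ b(S)\le c\}.$$

A *plan* is a finite family of pairs $(P,c)$ with non-negative weights, where the *capacity* $c$ satisfies $b(P)\le c$. We write $\int$ for weighted summation over a plan. Its *mass* is $\int1$, the *load* of item $i$ is $\int P_i$, and its *surplus* is

$$\int\big(v(P)-f(c)\big).$$

A pair may be split into several pairs with the same total weight. All random choices below are understood as such splittings.

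To *demote* a copy of $i$ means to replace it by a copy of $i+1$, or to delete it if $i=N$. This never increases a size. If the demoted copies of each item have total weight at most $\nu$, then, with $v_{N+1}=0$, the value lost is at most

$$\nu\sum_i(v_i-v_{i+1})=\nu v_1\le\nu b_1. \tag{5}$$

### 2.2 A bound on the surplus

**Lemma 1.** *Let $\tau,\lambda>0$ and $\omega\ge b_1$, and suppose that the full items have total size at least $\tau$. Then every plan with loads at most $\lambda$ and capacities in $[\tau-\omega,\tau]$ has surplus at most $K\lambda\omega$, where $K=4\cdot10^6$.*

*Idea of the proof.* We keep every second item in reserve. The patterns are cut into halves, which are exchanged along their size order as in linear grouping [FL81]. Each exchange halves the multiplicities, apart from a few copies which we mark. An exchange is cheaper when the multiplicities are higher, so the costs form a geometric series. Finally the marked copies are moved to the reserve items. There they form a problem of the same kind with much smaller loads.

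*Proof.* Let $K_n$ be the least non-negative constant for which the statement holds for all lists with at most $n$ items. The surplus is at most $\int v(P)\le n\lambda\omega$, so $K_n\le n$ is finite. With $\varepsilon=1/160$ we shall prove

$$K_n\le 2+62\varepsilon^{-2}+76\varepsilon K_n. \tag{6}$$

Since $76\varepsilon<1/2$, this gives $K_n<4\cdot 10^6$.

Fix a list with at most $n$ items and a plan as in the lemma. Greedy filling with full items gives $f(c)\ge c-\omega$ for $0\le c\le\tau$. Hence every pair with capacity at most $\tau$ satisfies

$$v(P)-f(c)\le\omega. \tag{7}$$

**Step 1: the reserve.** One of the two parity classes of indices contains full items of total size at least $\tau/2$. Call the items of this class *reserve* items and the others *main* items. Demote all copies of reserve items. By (5), this loses value at most $\lambda\omega$. The plan now contains only main items, and its loads are at most $\mu:=2\lambda$.

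**Step 2: halving the multiplicities.** For $j\ge0$ put

$$\varepsilon_j=\varepsilon\,2^{-j/3},\qquad T_j=\frac{\mu}{2^j\varepsilon_j^2}=\frac{\mu}{\varepsilon^2}\,2^{-j/3}.$$

Then $\sum_j\varepsilon_j\le5\varepsilon$ and $\sum_jT_j\le5\mu\varepsilon^{-2}$. Choose $j_0\ge0$ so that no multiplicity exceeds $2^{j_0+1}$. Initially all copies are unmarked. We perform stages $j=j_0,\dots,0$, none of which increases a load. Before stage $j$, with $M=2^j$, every pattern of the current plan has the following properties:

* (a) it has at most $2M$ unmarked copies of each item;
* (b) each of its marked copies has size at most $\varepsilon_j\tau$;
* (c) its marked copies have total size at most $m_j:=2\tau\sum_{h>j}\varepsilon_h$.

If the current mass is less than $T_j$, we stop. By (7), the current surplus is then at most $T_0\omega=2\varepsilon^{-2}\lambda\omega$. Otherwise stage $j$ consists of the following operations.

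*Splitting.* Divide each pattern into a first and a second half. Share the unmarked copies of each item equally, and give the odd copies, one at a time, to the half that is currently smaller. Each half then has at most $M$ unmarked copies of each item, and the two sizes differ by at most $\omega$.

Divide the marked copies greedily into two groups whose sizes differ by at most $\min\{\omega,\varepsilon_j\tau\}$. This is possible by (b). Give the larger group to the smaller half and the other group to the other half. The sizes of the halves still differ by at most $\omega$. Thus each half has size at most $(\tau+\omega)/2$ and marked size at most $(m_j+\varepsilon_j\tau)/2$. The capacity stays with the first half.

*Exchanging.* Sort the patterns by non-decreasing size of the second half. Cut the plan into consecutive blocks $1,\dots,q$ of equal mass $T\in[T_j,2T_j)$. Combine every first half of block $k$ with every second half of block $k-1$, where block $0$ means block $q$. Halves of weights $w$ and $w'$ give a new pattern of weight $ww'/T$. Each half keeps its total weight, so the loads, the total value and the distribution of capacities are unchanged.

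*Marking.* In each new pattern, mark the unmarked copies of every item in excess of $M$. If the two halves have $\alpha,\beta\le M$ unmarked copies of $i$, the number of new marks on $i$ is

$$(\alpha+\beta-M)^+\le\alpha\beta/M,$$

because $(M-\alpha)(M-\beta)\ge0$. Fix one half, first or second, with $\alpha$ unmarked copies of $i$. Its partner has on average at most $\mu/T\le M\varepsilon_j^2$ copies of $i$. The average number of new marks on $i$ is therefore at most $\varepsilon_j^2\alpha$.

This has two consequences. The marked load of each item grows by at most $\varepsilon_j^2\mu$. Also, for every fixed half, the newly marked copies have average total size at most $\varepsilon_j^2\tau$.

*Rejecting.* Move a new pattern to a separate *rejected plan* if its newly marked copies have total size more than $\varepsilon_j\tau$. By Markov's inequality, at most an $\varepsilon_j$-fraction of the weight of each half is rejected. Hence the loads of the rejected plan grow by at most $\varepsilon_j\mu$.

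*Trimming.* A first half in a block $k\ge2$ has received a second half no larger than its old one, so its capacity is respected. For $k=1$ the new pattern has size at most $\tau+\omega\le c+2\omega$. From each such pattern, rejected or not, delete copies until it fits. At most $3\omega$ units of size are deleted from it. In total we lose value at most $3\omega T\le6T_j\omega$.

A pattern that is not rejected has at most $M$ unmarked copies of each item. Each of its marked copies has size at most $\varepsilon_j\tau$, and their total size is at most $m_j+2\varepsilon_j\tau$. So (a)–(c) hold for the next stage.

Over all stages, trimming loses at most $60\varepsilon^{-2}\lambda\omega$. The rejected plan has loads at most $5\varepsilon\mu$ and capacities in $[\tau-\omega,\tau]$. By the definition of $K_n$, its surplus is at most $10\varepsilon K_n\lambda\omega$.

**Step 3: the marked copies.** Suppose that stage $0$ has been completed. In every remaining pattern, the unmarked copies are distinct main items, and the marked copies have total size at most $\tau':=10\varepsilon\tau\le\tau/2$. The marked load of each item is at most $\mu\sum_j\varepsilon_j^2\le\varepsilon\mu$.

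Consider a pair $(P,c)$ with marked size $m$. Lay its unmarked copies without overlap on a circle of circumference $\tau-m$, and choose a uniformly random arc of length $\tau'-m$. Let $X$ consist of the marked copies and the copies contained in the arc. An unmarked copy enters $X$ with probability at most $(\tau'-m)/(\tau-m)\le10\varepsilon$. So the multisets $X$ have loads at most $11\varepsilon\mu=22\varepsilon\lambda$.

At most two copies are cut by the ends of the arc. Hence

$$b(X)\le\tau',\qquad b(P-X)\le\tau-\tau'+2\omega .$$

It follows that $c'=\min\{\tau',\,c-b(P-X)\}$ satisfies

$$b(X)\le c',\qquad \tau'-3\omega\le c'\le\tau'.$$

Demote all copies in $X$ and call the result $X'$. By (5), this loses value at most $\lambda\omega$. The pairs $(X',c')$ form a plan on the list of reserve items, whose full items have total size at least $\tau/2\ge\tau'$. Let $f_{\rm res}$ be the binary knapsack function of this list. The definition of $K_n$, with parameters $\tau'$, $22\varepsilon\lambda$ and $3\omega$, gives

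$$\int\big(v(X')-f_{\rm res}(c')\big)\le66\varepsilon K_n\lambda\omega .$$

Now $P-X$ is a set of main items and $b(P-X)+c'\le c$. Therefore

$$v(P-X)+f_{\rm res}(c')\le f(c).$$

So the plan remaining after stage $0$ has surplus at most $(1+66\varepsilon K_n)\lambda\omega$.

**Step 4: summation.** The rejected and the remaining plan together have the original distribution of capacities. The original surplus thus equals the sum of their surpluses plus the value lost in Steps 1 and 2. In units of $\lambda\omega$, the contributions are at most:

* $1$ for Step 1;
* $60\varepsilon^{-2}$ for trimming;
* $10\varepsilon K_n$ for the rejected plan;
* either $2\varepsilon^{-2}$ or $1+66\varepsilon K_n$ for the remaining plan.

This proves (6). $\square$

## 3 Binary Bar vs. Non-Preemptive LP Relaxation

This section determines the order of the largest possible gap in (4). We begin with a lower bound.

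**Example 1.** For positive integers $k,q$, let $B=kq$. Take $k$ items of size $q$ and one item of size $1$, all with demand $\lambda$. Then $\sigma=1/k$. Use the pattern of the $k$ large items with weight $\lambda$, and the pattern of $B$ copies of the small item with weight $\lambda/B$. Neither has waste, so $\Lambda=\lambda(1+1/B)$. A binary pattern holds at most $k$ of the $k+1$ items, so $L^{\rm bin}\ge\lambda(1+1/k)$. Hence

$$L^{\rm bin}-\max\{\Lambda,\lambda\}\ge(1-1/q)\,\lambda\sigma .$$

Up to a constant factor, no instance has a larger gap.

**Theorem 2.** *There is an absolute constant $C\le10^7$ such that, for all data $(B,l,b)$,*

$$\max\{\Lambda,\lambda\}\ \le\ L^{\rm bin}\ \le\ \max\{\Lambda,\lambda\}+C\lambda\sigma .$$

*Idea of the proof.* We take an optimal conservative scale and pass to a sample of items with equal demands. On the sample, the scale can be made monotone. After truncation at the critical ratio of the greedy knapsack solution, it satisfies the assumptions of Lemma 1.

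*Proof.* The left inequality follows from (4) and from the fact that binary patterns need total weight at least $l_i$ to cover item $i$. For the right inequality, scale the sizes so that $B=1$. By LP duality there is $y\ge0$ with $\sum_il_iy_i=L^{\rm bin}$ and

$$y(S)\le1\qquad\text{for every set } S \text{ with } b(S)\le1. \tag{8}$$

*Equal demands.* We use the wrap-around idea of [McN59]. Lay half-open intervals of lengths $l_i$ end to end from $0$, in order of non-increasing $b_i$. For $u\in[0,\lambda)$, let $J$ be the set of items whose intervals contain one of the points $u,u+\lambda,u+2\lambda,\dots$. No interval contains two of these points. For uniformly random $u$, item $i$ belongs to $J$ with probability $l_i/\lambda$. We can therefore fix $u$ so that

$$L^{\rm bin}\le\lambda\,y(J). \tag{9}$$

Number the items of $J$ as $1,\dots,N$ in the order of their points. For $j\ge2$, the stretch between the $(j-1)$-th and the $j$-th point has length $\lambda$. It is covered by intervals of items that are at least as large as item $j$ of $J$.

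Take an optimal solution of (3). For each copy in each pattern, choose a uniformly random point in the interval of its item. Replace the copy by item $j$ of $J$ if the point lies in the stretch ending at the $j$-th point, and delete it if the point lies in no stretch. We obtain a plan on $J$ with mass $\Lambda$ and all capacities $1$. Item $1$ has load $0$, and items $2,\dots,N$ have load $\lambda$.

*Monotone values.* Suppose $i<j$ and $y_i<y_j$. Interchanging these two values preserves (8) on $J$. Indeed, only a set $S$ that contains $i$ but not $j$ gains value. Its new value is the old value of $S-i+j$, which also fits. So we may assume $y_1\ge\dots\ge y_N$.

*Truncation.* If $b(J)\le1$, then (8) and (9) give $L^{\rm bin}\le\lambda$. Otherwise take the items of $J$ by non-increasing ratio $y_i/b_i$ until their total size first exceeds $1$. Let $F$ be the set taken and $\rho$ the ratio of its last item. Let $F'$ be $F$ without that item. Then $y(F')\le1$ and $b(F')>1-\sigma$. Moreover $\rho\le y(F)/b(F)<2$, and

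$$\sum_{i\in J}(y_i-\rho b_i)^+=y(F')-\rho\,b(F')\le1-\rho+\rho\sigma. \tag{10}$$

If $\rho=0$, then (9) and (10) again give $L^{\rm bin}\le\lambda$. Otherwise put

$$v_i=\min\{y_i/\rho,\ b_i\},\qquad\kappa=\min\{1,\rho\}.$$

With these values $J$ is a list in the sense of Section 2, and all items of $F$ are full. From $v_i\le b_i$ and (8) we get $\rho f(1)\le\kappa$. Apply Lemma 1 with $\tau=1$ and $\omega=\sigma$ to the plan constructed above. Together with $v_1\le\sigma$, it gives

$$\lambda\,v(J)\le\Lambda f(1)+(K+1)\lambda\sigma .$$

Since $y_i=\rho v_i+(y_i-\rho b_i)^+$, we conclude from (9) and (10) that

$$L^{\rm bin}\le\kappa\Lambda+(1-\rho)\lambda+\rho(K+2)\lambda\sigma\le\kappa\Lambda+(1-\kappa)\lambda+2(K+2)\lambda\sigma .$$

The theorem follows with $C=2(K+2)$. $\square$

In the case $l_i=1$, Theorem 2 says the following. For a cutting-stock instance with LP value at least $1$, restricting the LP to proper patterns raises its value by $O(\sigma)$, however many pieces are ordered.

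## 4 Bar LP vs. Integer Non-Preemptive Relaxation

We now round solutions of (2). A *fractional schedule* is a vector $z\ge0$ that satisfies the equations in (2). Its *consumption* at time $t$ is the left side of the corresponding inequality.

### 4.1 Rounding a fractional schedule

The next lemma combines Bohus's grouping argument for the discrepancy of permutations [Boh90] with the vertex count of [LST90]. The link between permutations and bin packing is due to [EPR13].

**Lemma 3.** *Let $z$ be a fractional schedule of $m\ge1$ jobs with demands at most $\mu$. There is an integer schedule whose consumption exceeds that of $z$ by at most $8\mu\log_2(2m)$ at every time. For rational $z$, given by its non-zero entries, it can be found in polynomial time.*

*Proof.* Put

$$U(t)=\sum_il_i\sum_{s\le t}z_{is},\qquad V(t)=\sum_il_i\sum_{s+b_i\le t}z_{is}.$$

The consumption at time $t$ is $U(t)-V(t)$. Both functions are non-decreasing and run from $0$ to $D=\sum_il_i\le m\mu$. For $h=1,\dots,\lfloor D/(4\mu)\rfloor$, let $u_h$ and $v_h$ be the first integer times at which $U$ and $V$, respectively, reach $4\mu h$.

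Consider the polytope of fractional schedules $z'$ whose support lies in that of $z$ and whose functions $U',V'$ satisfy

$$U'(u_h-1)=U(u_h-1),\qquad V'(v_h)=V(v_h)\qquad\forall h. \tag{11}$$

It contains $z$. Let $z'$ be one of its vertices, and fix $t$.

Put $h=\lfloor U(t)/(4\mu)\rfloor+1$. If $u_h$ is defined, then $t<u_h$, so $U'(t)\le U(u_h-1)<4\mu h$. Otherwise $U'(t)\le D<4\mu h$. In both cases $U'(t)\le U(t)+4\mu$.

Next put $h=\lfloor V(t)/(4\mu)\rfloor$. Either $h=0$ or $t\ge v_h$, so $V'(t)\ge4\mu h\ge V(t)-4\mu$. The consumption has thus grown by at most $8\mu$.

There are at most $m/2$ equations in (11), so $z'$ has at most $m+m/2$ positive entries. Every job needs one of them, and a fractionally scheduled job needs at least two. Hence at most $m/2$ jobs remain fractional. Fix the others and repeat on these jobs. After at most $\log_2(2m)$ rounds none remains.

In each round the common denominator of the entries is multiplied by a determinant of polynomial bit length. So the whole procedure runs in polynomial time. $\square$

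### 4.2 The logarithmic bound

We use the following known fact [KK82, PST95], see also [KR00]. For every $\eta>0$, a solution of (3) of value at most $(1+\eta)\Lambda$ can be computed in deterministic time polynomial in the input length and $1/\eta$.

**Theorem 4.** *For all data $(B,l,b)$,*

$$\Lambda\le L^{\rm CCSP}\le\Lambda+\lambda\big(32\log_2(1+\Lambda/\lambda)+83\big).$$

*A schedule satisfying the upper bound can be computed in deterministic time polynomial in the binary input length.*

*Idea of the proof.* Lemma 3 has an error that depends on the number of jobs. To remove this dependence, we glue short jobs together, as is done with small items in [Rot13]. We then round each dyadic class of demands separately, as in unsplittable flow [KS01]. The volume bound limits the number of jobs in each class.

*Proof.* The left inequality follows from (4). Put

$$A=\frac1B\sum_il_ib_i\le\Lambda,\qquad q=1+A/\lambda\le n+1,\qquad\delta=\frac1{4q}.$$

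*Gluing.* Call a job *short* if $b_i\le\delta B$. Sort the short jobs by non-increasing demand and cut them into consecutive chains. A chain is closed as soon as its total duration exceeds $\delta B$. If an unclosed chain remains, run its jobs one after another from time $0$. This adds at most $\lambda$ to the peak.

Replace each closed chain by a single job with the total duration and the largest demand of the chain. This duration lies in $(\delta B,2\delta B]$. Any schedule of the new instance gives a schedule of the jobs it represents, with no larger consumption.

The differences between the first and last demands of the chains sum to at most $\lambda$. Gluing therefore adds area at most $2\delta B\lambda\le B\lambda/2$. So the new instance has area at most $(A+\lambda/2)B$, and all its durations exceed $\delta B$.

*The new LP value is at most $\Lambda+\lambda$.* Take a rational optimal solution of (3), delete the short jobs, and add the empty pattern with weight $\lambda$. Multiply by a common denominator $Q$ to get $Q(\Lambda+\lambda)$ bars. For each glued job, with demand $l'$, insert $Ql'$ copies one at a time wherever they fit. If some copy did not fit, every bar would be filled to more than $(1-2\delta)B$. The length already packed would then exceed

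$$Q(A+\lambda)(1-2\delta)B=Q(A+\lambda/2)B,$$

which contradicts the area bound.

*A fractional schedule.* The new LP value is also at most $n\lambda$. With $\eta=1/n$ we can thus compute a solution of value at most $\Lambda+2\lambda$. Each of its patterns has fewer than $4q$ copies. Place them consecutively from time $0$. Let $z_{is}$ be the total weight of the copies of job $i$ that start at $s$, divided by the demand of $i$. This is a fractional schedule with polynomial support and consumption at most $\Lambda+2\lambda$.

*Rounding.* For $p\ge0$, let class $p$ contain the jobs with demands in $(\lambda2^{-p-1},\lambda2^{-p}]$. Each has area more than $\delta B\lambda2^{-p-1}$, and the total area is at most $q\lambda B$. So the class has at most $2^{p+3}q^2$ jobs. Apply Lemma 3 to each non-empty class. The consumption grows by at most

$$\sum_{p\ge0}8\lambda2^{-p}\,(p+4+2\log_2q)=\lambda(80+32\log_2q).$$

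Including the unclosed chain, the peak is at most $\Lambda+\lambda(83+32\log_2q)$. Finally, $q\le1+\Lambda/\lambda$. $\square$

In an OPP instance every box fits into the container, so $\lambda\le L$. Theorems 2 and 4 therefore give

**Corollary 5.** *For any $k_0\in\{1,\dots,d\}$, let $(L,B,l,b)$ be given by (1). Suppose that the CCSP LP relaxation, or either bar LP relaxation, is feasible for $L$. Then*

1. *the binary bar LP relaxation is feasible for $L+C\lambda\sigma$;*
2. *model (2) has a binary solution for $L+\lambda\big(32\log_2(1+L/\lambda)+83\big)$.*

## 5 Conclusions

We have strengthened the comparison (4) of [BKRS09] in two ways. Apart from the trivial bound $\lambda$, binary patterns improve on the non-preemptive LP by at most $O(\lambda\sigma)$, and Example 1 attains this order. Solving the non-preemptive relaxation exactly improves on the bar LP of the same axis by at most $O(\lambda\log(2+\Lambda/\lambda))$.

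Both results compare relaxations with each other. They do not construct a geometric packing, and they do not cover the bar LP strengthened by probing.

Two quantitative questions remain. We have not optimized the constant in Theorem 2, and Example 1 shows only that $C\ge1$. The error in Theorem 4 cannot be reduced below order $\lambda\sqrt{\log(\Lambda/\lambda)/\log\log(\Lambda/\lambda)}$, by [Rip26]. We do not know whether arbitrary demands can force the full logarithm.
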